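# Over-relaxed restarts in a hybrid derivative-free method: GMRES(m) under the non-stagnation condition of GMRES(2m − 1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid derivative-free methods for large systems of nonlinear equations fall back on an inexact Newton step when spectral residual steps fail. To save memory, this step is computed by restarted GMRES, which may stagnate. We ask how much of the stagnation can be removed by changing step lengths.

We multiply the correction of each GMRES($m$) cycle by a factor $\omega<2$ and start from a small random guess. For any nonsingular matrix, if $\omega$ is close enough to 2 and enough cycles are run, this method makes progress with high probability whenever one cycle of GMRES($2m-1$) does. For normal matrices we determine the exact threshold on $\omega$. The order $2m-1$ cannot be replaced by $2m$.

We then obtain a two-phase hybrid method that stores $m+O(1)$ vectors. It converges globally, with probability one, if the Jacobian is Lipschitz continuous and, on a level set, the Jacobian and its inverse are bounded and GMRES($2m-1$) makes uniform progress on the Newton equation. All results assume exact arithmetic.

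**Keywords:** Nonlinear equations; derivative-free methods; inexact Newton; restarted GMRES; stagnation; over-relaxation.

## 1 Introduction

We consider the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $n$ is large and only values of $F$ can be computed. The function $F$ is continuously differentiable, with Jacobian $J$, and the merit function is $f(x)=\|F(x)\|^2$. All norms are Euclidean or spectral.

Begiato, Custódio and Gomes-Ruggiero [2] solve (1) by iterations $x_{k+1}=x_k+\lambda_kd_k$. The direction is first sought along $\pm F(x_k)$, as in the spectral residual method [11]. If a fixed number of trials fails, $d_k$ is an approximate solution of

$$J(x_k)d=-F(x_k), \tag{2}$$

computed by GMRES [15] with finite differences.

Their convergence theorem for this two-phase method concerns full GMRES, which may store $n$ vectors. Their code uses GMRES(30), which, as they point out, is not covered. In Tables 1 and 2 of [2], the codes that use GMRES(30) exhaust their budget of cycles in between 29% and 58% of the runs. The remedy proposed there is a third phase, of direct search, with $2n$ poll directions.

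GMRES($m$) converges for every right-hand side exactly when no nonzero residual is left unchanged by a cycle. This holds if the matrix has a positive definite symmetric part [4], or if a polynomial in the matrix does, provided the polynomial has degree at most $m$ and no constant term [16]. Stagnating residuals are studied in [3, 18], and Embree [5] examined restarting as a dynamical system.

The usual remedies change the search space, by augmentation [1], new starting vectors [13], deflation or polynomial preconditioning (see [19]). Relaxed steps have been studied for steepest descent [14], and enlarged minimal residual steps are used to stabilize BiCGstab [17]. We know of no result in which relaxation weakens the non-stagnation condition of GMRES($m$).

The method of [2] treats step lengths freely in its first phase, and it doubles successful steps in a variant of the third. Inside a GMRES cycle, however, it never goes past the minimizer. We ask what is gained by doing so, that is, by multiplying each correction by $\omega\in(1,2)$. This costs no additional products or vectors, and no cycle increases the residual. The answer has three parts.

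1. Suppose that one cycle of GMRES($2m-1$) reduces the residual by a fixed factor, and fix $\omega$ close enough to 2. From a small random guess, $O(\log n)$ over-relaxed cycles of length $m$ reduce the residual by a relative amount of order $1/\log n$, with probability at least $7/8$. The constants depend on $m$, on $\omega$, on that factor and on bounds for the matrix and its inverse (Proposition 2.1 and Theorem 1).
2. For normal matrices there is an explicit threshold. Below it, an open set of starting points stagnates. Above it, for all but finitely many $\omega<2$, almost every starting point converges without any randomization (Theorem 2).
3. The hybrid method with over-relaxed restarts converges almost surely under a uniform non-stagnation hypothesis of order $2m-1$ (Theorem 3).

The paper is organized as follows. Section 2 describes the stagnation points and explains the order $2m-1$. The linear solver is analyzed in Section 3 and the hybrid method in Section 4. Section 5 contains examples, and Section 6 some final remarks.

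## 2 Restarted GMRES and stagnation

The restart length $m\ge1$ is fixed. For $K\ge1$, let $\mathcal M_K$ be the set of real square matrices, of any order, with $\|A\|\le K$ and $\|A^{-1}\|\le K$. Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ that vanish at the origin.

Given $A$ and $r\neq0$, let $\Pi_j(r)$ be the orthogonal projection of $r$ onto $\{q(A)r: q\in\mathcal P_j\}$. Define

$$a_j(r)=\frac{\|\Pi_j(r)\|}{\|r\|},\qquad \mu_i(r)=\frac{r^\top A^ir}{\|r\|^2},\qquad \nu_j(r)=\max_{1\le i\le j}|\mu_i(r)|,$$

with $a_0=0$. One cycle of GMRES($j$) replaces $r$ by $r-\Pi_j(r)$, so $a_j(r)$ measures its progress. Writing $\Pi=\Pi_m$, a cycle with relaxation $\omega$ is the map

$$T(r)=r-\omega\Pi(r),\qquad \|T(r)\|^2=\|r\|^2-\omega(2-\omega)\|\Pi(r)\|^2. \tag{3}$$

The stagnation set of order $j$ is $\Sigma_j=\{r:\|r\|=1,\ \nu_j(r)=0\}$.

**Lemma 2.1** *Let $A\in\mathcal M_K$, $\|r\|=1$ and $\Lambda_j=j(2K^2)^j$.*

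1. *We have $\nu_j(r)\le K^ja_j(r)$.*
2. *If $a_{j-1}(r)\le1/2$, every $q(z)=\sum_i c_iz^i\in\mathcal P_j$ satisfies $\|q(A)\|\le\sum_i|c_i|K^i\le\Lambda_j\|q(A)r\|$.*
3. *If $\Lambda_j\nu_j(r)\le1/2$, then $a_j(r)\le\Lambda_j\nu_j(r)$.*

**Proof** Part 1 follows from $r^\top A^ir=\Pi_j(r)^\top A^ir$ for $1\le i\le j$.

For part 2, let $p\in\mathcal P_{j-1}$ and $t\in\mathbb R$. Since $|r^\top p(A)r|\le\|p(A)r\|/2$,

$$\|tr+p(A)r\|^2\ge\tfrac34\max\{t^2,\|p(A)r\|^2\}.$$

Write $q(z)=z(c_1+p(z))$. Then $\|c_1r+p(A)r\|\le K\|q(A)r\|$, so both $|c_1|$ and $\|p(A)r\|$ are at most $2K\|q(A)r\|$. Repeating the argument with $p$ gives $|c_i|\le(2K)^i\|q(A)r\|$, and part 2 follows.

Part 3 is proved by induction on $j$. The induction hypothesis gives $a_{j-1}(r)\le1/2$. By part 2, $|r^\top q(A)r|\le\Lambda_j\nu_j(r)\|q(A)r\|$ for every $q\in\mathcal P_j$. ∎

When $a_m(r)\le1/2$, the vectors $Ar,\dots,A^mr$ are therefore independent, and we may define

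$$\rho(r)=\max_{q\in\mathcal P_m\setminus\{0\}}\frac{r^\top q(A)^2r}{\|q(A)r\|^2},\qquad \rho_m(A)=\min_{r\in\Sigma_m}\rho(r). \tag{4}$$

The function $\rho$ is continuous near $\Sigma_m$. We set $\rho_m(A)=+\infty$ if $\Sigma_m$ is empty.

We will see that the derivative of $T$ at $r\in\Sigma_m$ has the eigenvalue $1-\omega(1+\rho(r))$. Thus, if $\rho(r)>0$, a relaxation close to 2 produces a growing oscillation, which (3) converts into a decrease of the residual. The quantitative condition that we need, for a right-hand side $b$ and some $\delta\in(0,1/2]$, is

$$a_m(b)\ge\delta\qquad\text{or}\qquad\omega(1+\rho(b))\ge2+\delta. \tag{5}$$

The next result shows that $\rho$ detects nearly twice as many moments as a single cycle does.

**Proposition 2.1**

1. *For $r\in\Sigma_m$, we have $\rho(r)\le0$ if and only if $r\in\Sigma_{2m-1}$ and $\mu_{2m}(r)\le0$.*
2. *Given $m$, $K$ and $\vartheta>0$, there is $\delta\in(0,1/2]$ such that (5) holds whenever $A\in\mathcal M_K$, $a_{2m-1}(b)\ge\vartheta$ and $2-\delta/2\le\omega<2$.*
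3. *If $A$ is nonsingular and $\omega(1+\rho_m(A))>2$, then (5) holds for all $b\ne0$ with a single $\delta$.*

**Proof** For unit $r$, the numerator in (4) is the quadratic form of the Hankel matrix $H=(\mu_{i+j})_{1\le i,j\le m}$. We claim that, for any real numbers $\mu_1,\dots,\mu_{2m}$,

$$H\preceq0\ \text{ and }\ \mu_1=\dots=\mu_m=0\quad\Longrightarrow\quad\mu_1=\dots=\mu_{2m-1}=0. \tag{6}$$

Suppose that $\mu_1=\dots=\mu_{m+i-1}=0$, where $1\le i\le m-1$. Since $2i\le m+i-1$, we have $H_{ii}=0$. A semidefinite matrix with a zero diagonal entry vanishes on the corresponding row, so $\mu_{m+i}=H_{im}=0$. This proves (6) by induction. If $r\in\Sigma_{2m-1}$, the only possibly nonzero entry of $H$ is $H_{mm}=\mu_{2m}$, and part 1 follows.

For part 2, we first show that, for some $\delta$, either $a_m(b)\ge\delta$ or $\rho(b)\ge\delta$. Otherwise there are matrices $A_l\in\mathcal M_K$ and unit vectors $b_l$ with $a_{2m-1}(b_l)\ge\vartheta$, $a_m(b_l)<1/l$ and $\rho(b_l)<1/l$. Along a subsequence, the first $2m$ moments converge. The first $m$ limits vanish, by Lemma 2.1. Moreover,

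$$\sum_{i,j}c_ic_j\mu_{i+j}(b_l)\le\frac1l\Big(\sum_i|c_i|K^i\Big)^2,$$

so the limiting Hankel matrix is negative semidefinite. By (6), $\nu_{2m-1}(b_l)\to0$. Lemma 2.1 then gives $a_{2m-1}(b_l)\to0$, a contradiction. It remains to note that $(2-\delta/2)(1+\delta)\ge2+\delta$.

If part 3 failed, unit vectors violating (5) with $\delta\to0$ would accumulate at some $r\in\Sigma_m$ with $\omega(1+\rho(r))\le2$. ∎

**Remark 1** By part 1, $\rho_m(A)>0$ if some $p\in\mathcal P_{2m}$, with a nonnegative coefficient of $z^{2m}$, makes $p(A)+p(A)^\top$ positive definite. The corresponding condition for plain GMRES($m$) allows only degree $m$.

## 3 An over-relaxed restarted algorithm for systems of linear equations

Exact stagnation points are fixed by $T$ for every $\omega$. We leave them by means of a small random initial guess.

**Algorithm 3.1** *Over-relaxed GMRES($m$) for $Ad=b$*

*Input parameters:* $b\ne0$, $\omega\in[1,2)$, $\varepsilon>0$ and $N\ge1$.

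1. Draw $d_0$ uniformly from the ball of center $0$ and radius $\varepsilon\|b\|$. Set $r_0=b-Ad_0$.
2. For $l=0,\dots,N-1$, compute $s_l$ by one cycle of GMRES($m$) for $As=r_l$, started at zero. Set $d_{l+1}=d_l+\omega s_l$ and $r_{l+1}=r_l-\omega As_l$.
3. Return $d_N$.

The product $As_l$ is obtained from the Arnoldi relation. To accommodate finite differences, we say that the products have *accuracy* $\Delta$ if Step 1 and each cycle are carried out exactly for matrices within distance $\Delta$ of $A$. These matrices may change from cycle to cycle and may depend measurably on $d_0$.

### 3.1 Convergence Analysis

In this subsection, constants, including those hidden in $O(\cdot)$, depend only on $m$, $K$ and $\delta$. We normalize $\|b\|=1$.

Suppose that $a_m(b)\le1/2$. Diagonalizing the two quadratic forms in (4) simultaneously, choose a basis $q_1,\dots,q_m$ of $\mathcal P_m$ such that the vectors $u_i=q_i(A)b$ are orthonormal and

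$$b^\top q_i(A)q_j(A)b=\rho_i\delta_{ij},\qquad\rho_1=\rho(b).$$

Set $v_i=(q_i(A)+q_i(A)^\top)b$, $U=[u_1\cdots u_m]$ and $V=[v_1\cdots v_m]$. Then

$$v_i^\top u_j=(1+\rho_i)\delta_{ij}. \tag{7}$$

By Lemma 2.1, the coefficients of the $q_i$, and hence $\|V\|$, are $O(1)$.

**Lemma 3.1** *There is $\tau_0\in(0,1/2]$ with the following property. Let $A\in\mathcal M_K$ and $a_m(b)\le\tau\le\tau_0$, and let $r,\hat r$ be within distance $\tau$ of $b$. Then*

$$\Pi(r)-\Pi(\hat r)=UV^\top(r-\hat r)+O(\tau\|r-\hat r\|).$$

*Replacing $A$ by a matrix within distance $\Delta\le\tau_0$ changes $\Pi(r)$ by $O(\Delta)$.*

**Proof** The matrix $Q=[q_1(B)r\ \cdots\ q_m(B)r]$ is Lipschitz continuous near $(r,B)=(b,A)$, with constant $O(1)$, and equals $U$ at that point. For small $\tau_0$, its singular values thus lie in $[1/2,3/2]$. The projection associated with $B$ is $Pg$, where

$$P=Q(Q^\top Q)^{-1},\qquad g=(r^\top q_i(B)r)_{i=1}^m.$$

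Both factors are bounded and have derivatives $O(1)$. This proves the last assertion.

For $B=A$, we have $P=U+O(\tau)$, and the derivative of $g$ is $V^\top+O(\tau)$. Also $g=O(\tau)$, because $\|g\|=a_m(b)$ at $r=b$. Hence $D\Pi(r)=UV^\top+O(\tau)$, and we integrate along the segment from $\hat r$ to $r$. ∎

Call an initial guess *trapped* if all of $r_0,\dots,r_N$ are within distance $\tau$ of $b$. We show that trapped guesses form a thin set. The comparison of two runs that differ along an unstable direction is borrowed from the analysis of perturbed gradient descent by Jin et al. [9].

**Proposition 3.1** *There are constants $\tau\in(0,\delta)$ and $\beta>1$ with the following property. Let $A\in\mathcal M_K$, $a_m(b)\le\tau$, $\omega(1+\rho(b))\ge2+\delta$, $\varepsilon\le1$ and $\Delta\le\tau_0$. If two trapped guesses satisfy $\hat d_0-d_0=tA^{-1}u_1$, then $|t|=O(\beta^{-N}+\Delta)$.*

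**Proof** Let $h_l=r_l-\hat r_l$. By Lemma 3.1,

$$h_{l+1}=(I-\omega UV^\top)h_l+e_l,\qquad e_l=O(\tau\|h_l\|+\Delta).$$

By (7), $v_i^\top(I-\omega UV^\top)=\theta_iv_i^\top$, where $\theta_i=1-\omega(1+\rho_i)$. By assumption, $|\theta_1|\ge1+\delta$.

Set $\chi=\delta/(m+1)$. None of the $m$ open intervals $(1+j\chi,\,1+(j+1)\chi)$, $j=1,\dots,m$, contains $|\theta_1|$. Hence one of them, say $(\beta_1,\beta_1+\chi)$, contains no $|\theta_i|$. Let $\mathcal I=\{i:|\theta_i|\ge\beta_1+\chi\}$, so that $1\in\mathcal I$.

Denote by $X_l$ and $Y_l$ the norms of $(v_i^\top h_l)_{i\in\mathcal I}$ and $(v_i^\top h_l)_{i\notin\mathcal I}$. With $E_l=(1+\|V\|)\|e_l\|$,

$$X_{l+1}\ge(\beta_1+\chi)X_l-E_l,\qquad Y_{l+1}\le\beta_1Y_l+E_l,$$

$$\|h_{l+1}\|\le\|h_l\|+2(X_l+Y_l)+E_l.$$

Consider the conditions

$$Y_l\le X_l,\qquad\|h_l\|\le(8/\chi)X_l,\qquad X_l\ge C_1\Delta. \tag{8}$$

Choose $\tau$ small and $C_1$ large, so that (8) implies $E_l\le\chi X_l/2$. Then (8) gives

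$$X_{l+1}\ge(\beta_1+\chi/2)X_l\ge Y_{l+1},$$

$$\|h_{l+1}\|\le(8/\chi+4+\chi/2)X_l\le(8/\chi)(1+\chi)X_l\le(8/\chi)X_{l+1}.$$

Thus (8) propagates, and $X_{l+1}\ge\beta X_l$ with $\beta=1+\chi$.

Initially, $h_0=tu_1+O(\Delta)$ and $1+\rho_1>1$. If $|t|$ exceeds a sufficiently large multiple of $\Delta$, then (7) shows that (8) holds for $l=0$, with $X_0\ge|t|/2$. In that case $\beta^N|t|/2\le X_N\le2\tau\|V\|$. ∎

We can now prove the main result.

**Theorem 1** *There are constants $c,C>0$ and $\beta>1$, depending only on $m$, $K$ and $\delta$, with the following property. Let $A\in\mathcal M_K$ have order $n$, and assume (5). Run Algorithm 3.1 with $\varepsilon\le c$ and products of accuracy $\Delta\le c$. Then*

$$\|b-Ad_N\|\le\Big(1-\frac{c(2-\omega)}{N}+C(\varepsilon+N\Delta)\Big)\|b\| \tag{9}$$

*with probability at least $1-C\sqrt n\,(\beta^{-N}+\Delta)/\varepsilon$.*

**Proof** For small $c$, all perturbed matrices belong to $\mathcal M_{2K}$, and $\|r_0-b\|\le2K\varepsilon\le1/2$. By (3), the norms $\|r_l\|$ do not increase, so $\|s_l\|\le4K$. Consequently,

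$$b-Ad_N=r_N+O(N\Delta).$$

Set $\Gamma=\sum_{l<N}\|r_{l+1}-r_l\|^2$. Again by (3), $\|r_0\|^2-\|r_N\|^2=(2-\omega)\Gamma/\omega$. Therefore

$$\|r_N\|\le1+2K\varepsilon-(2-\omega)\Gamma/8.$$

It suffices to show that $N\Gamma$ is bounded below by a positive constant with the stated probability. Let $\tau$ be as in Proposition 3.1.

Suppose first that $\nu_m(b)>\tau/\Lambda_m$. The moments are locally Lipschitz in the vector and in the matrix. For small $c$, one of the first $m$ moments of $r_0$, taken with the matrix of the first cycle, then has modulus at least $\tau/(2\Lambda_m)$. By part 1 of Lemma 2.1, $\|r_1-r_0\|$ is bounded below by a positive constant, for every $d_0$.

Suppose now that $\nu_m(b)\le\tau/\Lambda_m$. Then $a_m(b)\le\tau<\delta$, so the second alternative in (5) holds. Take $c$ so small that $2K\varepsilon\le\tau/2$. If $N\Gamma\le\tau^2/4$, the Cauchy–Schwarz inequality gives $\|r_l-r_0\|\le\tau/2$ for all $l\le N$, and $d_0$ is trapped.

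By Proposition 3.1, the trapped set meets every line parallel to $A^{-1}u_1$ in a set of diameter $O(\beta^{-N}+\Delta)$. The volume of the unit ball of $\mathbb R^{n-1}$ is at most $\sqrt n$ times that of the unit ball of $\mathbb R^n$. By Fubini's theorem, $d_0$ is trapped with probability $O(\sqrt n(\beta^{-N}+\Delta)/\varepsilon)$. ∎

For fixed $\omega$ and $\Delta=0$, take $N$ a large multiple of $\log(n+2)$ and $\varepsilon$ a small multiple of $1/N$. Together with Proposition 2.1, this gives the first statement of the Introduction. The perturbations may also be made summable and arbitrarily small.

**Corollary 3.1** *Let $A$ be nonsingular, $\omega\in[1,2)$, $\omega(1+\rho_m(A))>2$ and $\varepsilon_0>0$. For $j=1,2,\dots$, add to $x_j$ the output of Algorithm 3.1 with right-hand side $b-Ax_j$, exact products, $\varepsilon=\varepsilon_0/j^2$ and $N=\lceil\sqrt j\,\rceil$, stopping if the residual vanishes. Then $x_j\to A^{-1}b$ almost surely, for every $x_1$.*

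*In particular, if GMRES($2m-1$) converges for every right-hand side, this holds for all $\omega<2$ close enough to 2.*

**Proof** Part 3 of Proposition 2.1 allows us to apply Theorem 1 for all large $j$. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely all but finitely many calls multiply the residual norm by at most $1-c'/\sqrt j$, for some $c'>0$. For the last statement, $\Sigma_{2m-1}$ is empty, so $\rho_m(A)>0$ by part 1 of Proposition 2.1. ∎

### 3.2 Sharpness for Normal Matrices

For normal matrices, the condition on $\omega$ is sharp. Below the threshold, neither small perturbations nor varying restart lengths remove the stagnation. Above it, randomization is unnecessary for almost every start.

**Theorem 2** *Let $A$ be normal and nonsingular, with $\Sigma_m\ne\emptyset$, and let $0<\omega<2$.*

1. *Suppose that $\omega(1+\rho_m(A))<2$. There are $\varepsilon_*>0$ and a nonempty open set of residuals $r_0$ such that $\|r_l\|\ge\|r_0\|/2$ for all $l$, for every sequence formed by:*
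   - *cycles of length at most $m$ with relaxations in $[0,\omega]$, and*
   - *perturbations $r_{l+1}=r_l+e_l$ with $\sum\|e_l\|/\|r_l\|\le\varepsilon_*$.*
2. *For all but finitely many $\omega$ with $\omega(1+\rho_m(A))>2$, we have $T^l(r_0)\to0$ for almost every $r_0$.*

**Proof** Constants may now depend on $A$, on $\omega$ and on the point $\bar r$ below. We use spectral weights, as in [6], and the relative entropy familiar from replicator dynamics [8].

Let $z_1,\dots,z_p$ be the distinct eigenvalues with nonnegative imaginary part. Let $y_j(r)$ be the squared norm of the projection of $r$ onto the real invariant subspace associated with $z_j$ and $\bar z_j$. For a real polynomial $q$,

$$r^\top q(A)r=\sum_jy_j(r)\operatorname{Re}q(z_j),\qquad y_j(q(A)r)=|q(z_j)|^2y_j(r). \tag{10}$$

In particular, $|\rho|\le1$. Given $\bar r\in\Sigma_m$, put $\pi=y(\bar r)$ and

$$\Psi(r)=\sum_{\pi_j>0}\pi_j\log\frac{\pi_j\|r\|^2}{y_j(r)}.$$

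Pinsker's inequality states that the $\ell_1$ distance between $\pi$ and $y(r)/\|r\|^2$ is at most $\sqrt{2\Psi(r)}$.

Suppose that $\Psi(r)$ is finite and $a_m(r)$ is small. Consider a cycle of length $m'\le m$ with relaxation $\omega'\le\omega$. Write $\Pi_{m'}(r)=g(A)r$ and $a=a_{m'}(r)$. By Lemma 2.1, $\|g(A)\|=O(a)$. The new residual $r^+$ satisfies

$$\begin{aligned}\Psi(r^+)-\Psi(r)&=\log\big(1-\omega'(2-\omega')a^2\big)-\sum_j\pi_j\log|1-\omega'g(z_j)|^2\\&=-\omega'(2-\omega')a^2+\omega'^2\,\bar r^\top g(A)^2\bar r+O(\omega'a^3).\end{aligned} \tag{11}$$

The linear term in the expansion vanishes because $\sum_j\pi_j\operatorname{Re}g(z_j)=\bar r^\top g(A)\bar r=0$.

*Part 1.* Choose $\bar r$ with $\rho(\bar r)=\rho_m(A)$, and put $2\varsigma=2-\omega(1+\rho_m(A))>0$. If $\Psi(r)$ is small, Pinsker's inequality, (10) and Lemma 2.1 give

$$a_m(r)=O\big(\sqrt{\Psi(r)}\big),\qquad\|g(A)\bar r\|^2=a^2\big(1+O(\sqrt{\Psi(r)})\big).$$

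Also $\bar r^\top g(A)^2\bar r\le\rho_m(A)\|g(A)\bar r\|^2$. Hence there is $\Psi_0>0$ such that, when $\Psi(r)\le\Psi_0$,

$$\Psi(r^+)\le\Psi(r)-\varsigma\omega'a^2.$$

After reducing $\Psi_0$, a small perturbation $e$ of such an $r$ changes $\Psi$ by at most $C\|e\|/\|r\|$.

Take $r_0$ in the open set $\{\Psi<\Psi_1\}$, where $\Psi_1+C\varepsilon_*\le\Psi_0$. By induction, $\Psi(r_l)\le\Psi_0$ for all $l$. Since $\Psi\ge0$, summing over the cycles gives $\varsigma\sum\omega'a^2\le\Psi_1+C\varepsilon_*$. By (3),

$$\|r_l\|^2/\|r_0\|^2\ge1-2\sum\omega'a^2-2\varepsilon_*,$$

which is at least $1/4$ if $\Psi_1$ and $\varepsilon_*$ are small.

*Part 2.* By (10), the Gram matrix of $Ar,\dots,A^mr$ is linear in $y(r)$. It is positive definite at the weights of any point of $\Sigma_m$, and hence on the whole positive orthant. Wherever it is nonsingular, the polynomial $g=g_y$ is a rational function of $y$, and

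$$y(T(r))=\Phi(y(r)),\qquad\Phi(y)_j=|1-\omega g_y(z_j)|^2y_j.$$

At a fixed positive $y$, the determinant of $D\Phi(y)$ is a polynomial in $\omega$ that equals 1 at $\omega=0$. We exclude its roots. The rational function $\det D\Phi$ is then nonzero almost everywhere, so preimages of null sets under $\Phi$ are null. In particular, almost every orbit remains in the positive orthant.

Consider such an orbit, $r_l=T^l(r_0)$, and suppose that $r_l\not\to0$. By (3), $\sum_la_m(r_l)^2<\infty$. Any limit point $\bar r$ of $r_l/\|r_l\|$ lies in $\Sigma_m$. For this $\bar r$, (11) shows that $\Psi(r_l)$ converges, and its limit along a subsequence is zero. Thus $y(r_l)$ converges to a positive multiple of $\pi$, which is a fixed point of $\Phi$.

This fixed point is unstable. Indeed, Lemma 3.1 with $b=\bar r$ gives $DT(\bar r)u_1=\theta_1u_1$, where $\theta_1=1-\omega(1+\rho(\bar r))<-1$. The function $r^\top q_1(A)r$ is linear in $y(r)$, and its derivative along $u_1$ is $1+\rho(\bar r)\ne0$. Hence $Dy(\bar r)u_1$ is nonzero, and it is an eigenvector of $D\Phi(\pi)$ with eigenvalue $\theta_1$. By homogeneity, $D\Phi$ is the same at positive multiples of $\pi$.

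We conclude as in [12]. Near an unstable fixed point, use norms adapted to the unstable subspace of $D\Phi$ and to its spectral complement. A difference of two points whose unstable component dominates keeps this property under $\Phi$ and grows geometrically. The points whose orbits stay in a small closed neighborhood therefore meet each translate of the unstable subspace at most once, and form a null set.

The interiors of countably many such neighborhoods cover all the unstable fixed points. Hence the weights $y(r_0)$ of the orbits under consideration lie in a countable union of preimages of null sets. Finally, $r\mapsto y(r)$ is a submersion wherever all weights are positive, so the corresponding $r_0$ also form a null set. ∎

## 4 A two-phase hybrid algorithm with over-relaxed restarts

We return to problem (1). Fix $M\ge1$ and $\gamma\in(0,1)$. As in [2], set

$$W_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}),\qquad\zeta_k=\xi_k\min\{f(x_0),f(x_k)\},\qquad\xi_k=(k+1)^{-1.1}.$$

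Products with the Jacobian are computed by

$$J(x_k)w\approx\|w\|\,\frac{F(x_k+\sigma w/\|w\|)-F(x_k)}{\sigma}. \tag{12}$$

The Newton phase below accepts points by the condition of Grippo and Sciandrone [7], which [2] uses in its third phase. It needs no forcing term and no knowledge of the threshold on $\omega$.

**Algorithm 4.1** *Two-phase hybrid method*

*Input parameters:* $x_0$, $m$, $M$, $\gamma$, $N_{\max}\ge0$, $\alpha_{\min}>0$ and $\lambda_{\min}\in(0,1]$.

For $k=0,1,\dots$, as long as $F(x_k)\ne0$:

1. *(Spectral phase)* Try at most $N_{\max}$ points $x=x_k\pm\lambda F(x_k)/\alpha_k$, with $\alpha_k\ge\alpha_{\min}$ and $\lambda\in[\lambda_{\min},1]$. Accept as $x_{k+1}$ the first that satisfies $f(x)\le W_k+\zeta_k-\gamma\lambda^2f(x_k)$.
2. *(Newton phase)* If no point was accepted, do the following for $t=1,2,\dots$ until one is:
   - (a) Set $N=2^t$, $\omega=2-1/t$, $\varepsilon=N^{-2}$ and $\sigma=N^{-3}/\sqrt n$.
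   - (b) Compute $d$ by applying Algorithm 3.1 to (2), with the products (12).
   - (c) Try $\lambda=1,\frac12,\dots,N^{-2}$. Accept as $x_{k+1}$ the first point $x_k+\lambda d$ with $f(x_k+\lambda d)\le(1-\gamma\lambda^2)W_k$.

Step 1 includes the first phase of [2]. If a least-squares problem inside GMRES has several solutions, the one of minimum norm is taken. The method stores $m+O(1)$ vectors.

### 4.1 Convergence Analysis

**Hypothesis 1** *The Jacobian is Lipschitz continuous on $\mathbb R^n$, with constant $L$. There are $K\ge1$ and $\vartheta>0$ such that, whenever $0<f(x)\le12f(x_0)$, the matrix $A=J(x)$ belongs to $\mathcal M_K$ and satisfies $a_{2m-1}(F(x))\ge\vartheta$.*

The last condition says that one cycle of GMRES($2m-1$) would make uniform progress on the Newton equation. The algorithm never runs such a cycle.

**Theorem 3** *Assume Hypothesis 1 and let $\ell=\log(n+2)$. Almost surely, Algorithm 4.1 is well defined, and it either stops at a solution or satisfies $F(x_k)\to0$. For $\mathrm{tol}\in(0,1)$, the expected number of evaluations of $F$ needed to reach $\|F(x_k)\|\le\mathrm{tol}\,\|F(x_0)\|$ is*

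$$O\big(\ell^5\log(2/\mathrm{tol})\big).$$

*The constant depends only on $K$, $\vartheta$, $L$, $\|F(x_0)\|$ and the scalar parameters of the algorithm.*

**Proof** Both acceptance conditions give $W_{k+1}\le W_k+\zeta_k$. Since $\sum_k\xi_k<11$, all iterates satisfy $f(x_k)\le12f(x_0)$.

*Accuracy of the products.* In one cycle, (12) is applied to at most $m$ orthonormal vectors $w_i$, with errors $e_i$ of norm at most $L\sigma/2$. The cycle is thus exact for $J(x_k)+\sum_ie_iw_i^\top$ (compare [10, Section 6.2]). The initial product is exact for a rank-one perturbation of norm at most $L\sigma/2$. So the products have accuracy $\Delta=\sqrt mL\sigma/2$.

*The Newton phase.* By part 2 of Proposition 2.1, (5) holds with a uniform $\delta$ once $t$ exceeds a constant. With the choices in Step 2(a),

$$\varepsilon+N\Delta=O(N^{-2}),\qquad\sqrt n\,(\beta^{-N}+\Delta)/\varepsilon=O(\sqrt nN^2\beta^{-N}+N^{-1}).$$

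By Theorem 1, there is an integer $t_*$, with $2^{t_*}=O(\ell)$, such that every attempt $t\ge t_*$ yields

$$\|F(x_k)+J(x_k)d\|\le(1-g)\|F(x_k)\|,\qquad g=\frac{c}{2tN},$$

with conditional probability at least $7/8$. In this event $\|d\|\le2K\|F(x_k)\|$. Hence, for $\lambda\in[0,1]$,

$$\|F(x_k+\lambda d)\|\le\big(1-\lambda g+2LK^2\|F(x_k)\|\lambda^2\big)\|F(x_k)\|.$$

After increasing $t_*$ by a constant, the factor on the right is at most $1-\gamma\lambda^2$ for $\lambda=N^{-2}$. So the attempt accepts a point.

The Newton phase therefore goes beyond attempt $t_*+i$ with probability at most $8^{-i-1}$. In particular, it ends almost surely. Attempt $t$ costs $O(2^t)$ evaluations, so the conditional expected cost of an iteration is $O(\ell)$.

*Decrease of the reference value.* Call an iteration good if it ends in Step 1, or in Step 2 with $t\le t_*$. Given the past, an iteration is good with probability at least $7/8$.

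A step accepted in Step 1 has length at most $\|F(x_k)\|/\alpha_{\min}$, so $f(x_{k+1})\le C_2f(x_k)$ for a constant $C_2$. The acceptance condition then gives

$$(1+\gamma\lambda_{\min}^2/C_2)f(x_{k+1})\le(1+\xi_k)W_k.$$

A good step accepted in Step 2 has $\lambda\ge4^{-t_*}$. In both cases,

$$f(x_{k+1})\le(1-\varrho)(1+\xi_k)W_k,\qquad\varrho=c_1/\ell^4,$$

for a constant $c_1>0$. If the algorithm stops, we keep the iterate fixed and count all later iterations as good.

The sequence $Z_k=W_k/\prod_{i<k}(1+\xi_i)$ is nonincreasing. If iterations $k,\dots,k+M-1$ are all good, then $Z_{k+M}\le(1-\varrho)Z_k$. This has conditional probability at least $(7/8)^M$. Therefore

$$\mathbb E f(x_k)\le e^{11}\big(1-(7/8)^M\varrho\big)^{\lfloor k/M\rfloor}f(x_0).$$

These expectations are summable, so $F(x_k)\to0$ almost surely. By Markov's inequality, the expected number of iterations needed to reach the tolerance is $O(\ell^4\log(2/\mathrm{tol}))$. Each of them has conditional expected cost $O(\ell)$. ∎

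## 5 Examples

The matrices below are normal, so Corollary 3.1 and Theorem 2 both apply. Repeating them along the diagonal gives examples of arbitrarily large order with the same $\rho_m$.

**Example 1 (cyclic shift).** Let $S$ be the cyclic shift of order $n>m$, the standard example of stagnation [3]. GMRES($m$) does not move from the residual $e_1$.

If $n\le2m$, take $q(z)=z^m+z^{n-m}$. The matrix $q(S)$ is symmetric, so $\rho_m(S)=1$, and Corollary 3.1 applies for every $\omega\in(1,2)$.

If $n=2m+1$, then $\mu_1(e_1)=\dots=\mu_{2m}(e_1)=0$, so $\rho_m(S)\le0$. Every $\omega<2$ then leaves an open set of stagnating residuals. For the same reason, $2m-1$ cannot be replaced by $2m+1$. The last example shows that it cannot be replaced by $2m$ either.

**Example 2 (plain restarts fail under Hypothesis 1).** Let $m\ge2$ and $A=\operatorname{diag}(S,2S)$, where $S$ has order $2m-1$. The matrix $A^{2m-1}$ is symmetric with eigenvalues $1$ and $2^{2m-1}$. Hence $F(x)=Ax-b$ satisfies Hypothesis 1 with $K=2$ and $\vartheta=2^{1-2m}$.

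At $r=(e_1,e_1)/\sqrt2\in\Sigma_m$, the vectors $Ar,\dots,A^mr$ are orthogonal, and the only nonzero moment up to order $2m$ is $\mu_{2m-1}$. Thus

$$\rho(r)=\frac{1+2^{2m-1}}{\sqrt{(1+4^{m-1})(1+4^m)}}<1.$$

By Theorem 2, for an open set of right-hand sides, plain GMRES($m$) never brings the residual below half its initial norm. The inner solver implemented in [2] then misses every forcing term below $1/2$, whatever its budget of cycles. Algorithm 4.1 converges almost surely from every starting point.

**Example 3 (all thresholds occur).** Let $R$ be the plane rotation by $\phi\in[0,\pi/2]$ and $B=\operatorname{diag}(R,-R)$. Define an orthogonal matrix on $(\mathbb R^4)^m$ by

$$A(r_1,\dots,r_m)=(Br_m,r_1,\dots,r_{m-1}).$$

The symmetric part of $A^{2m}$ is $(\cos2\phi)I$. Taking $q(z)=z^m$ in (4) gives $\rho_m(A)\ge\cos2\phi$.

Now let $r=(r_1,0,\dots,0)$ be a unit vector with $r_1^\top Br_1=0$. Then $Ar,\dots,A^mr$ are orthonormal, $r\in\Sigma_{2m-1}$ and $\mu_{2m}(r)=\cos2\phi$.

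For $\phi<\pi/4$, it follows that $\rho_m(A)=\cos2\phi$. The threshold on $\omega$ is exactly $1/\cos^2\phi$, which takes every value in $[1,2)$. Above it, over-relaxed GMRES($m$) succeeds although GMRES($2m-1$) can stagnate.

For $\phi>\pi/4$, we have $\rho_m(A)\le0$, and every $\omega<2$ fails on an open set. Yet $\mu_{2m}$ never vanishes, so GMRES($2m$) always converges. Hence the order $2m-1$ in Corollary 3.1 is the best possible.

## 6 Final remarks

Minimizing the residual in each cycle does not make the best use of a Krylov space of dimension $m$. With steps almost twice as long and a small random initial guess, the same cycles succeed under the non-stagnation condition of order $2m-1$. For the restart length 30 used in [2], this is order 59.

Theorem 1 is the main contribution. It holds for nonnormal matrices and inexact products, and the dimension enters only through the probability estimate. Theorem 2 shows that the gain is due to the relaxation, since small summable perturbations do not remove the stagnation below the threshold. Theorem 3 gives a convergence guarantee for a hybrid method with restarts and finite differences, without a direct search phase.

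The results concern stagnation and do not establish practical speed. The constants are not optimized and may grow rapidly with $m$ and $K$. Over-relaxation can also slow down problems on which GMRES($m$) already works well, which is why Algorithm 4.1 starts from $\omega=1$. We have run no numerical experiments, and we do not claim that the failures reported in [2] are all of the kind removed here. For nonnormal matrices, we do not know whether the random initial guess can be omitted for almost every right-hand side.

## References

[1] A. H. Baker, E. R. Jessup & T. Manteuffel, *A technique for accelerating the convergence of restarted GMRES*, SIAM J. Matrix Anal. Appl., 26, pp. 962-984, 2005.

[2] R. G. Begiato, A. L. Custódio & M. A. Gomes-Ruggiero, *A global hybrid derivative-free method for large-scale systems of nonlinear equations*, preprint, April 2018.

[3] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Stat. Comput., 12, pp. 58-78, 1991.

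[4] S. C. Eisenstat, H. C. Elman & M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20, pp. 345-357, 1983.

[5] M. Embree, *The tortoise and the hare restart GMRES*, SIAM Review, 45, pp. 259-266, 2003.

[6] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11, pp. 57-76, 1968.

[7] L. Grippo & M. Sciandrone, *Nonmonotone globalization of the finite-difference Newton-GMRES method for nonlinear equations*, Optimization Methods and Software, 25, pp. 971-999, 2010.

[8] J. Hofbauer & K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade & M. I. Jordan, *How to escape saddle points efficiently*, Proceedings of the 34th International Conference on Machine Learning, pp. 1724-1732, 2017.

[10] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

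[11] W. La Cruz, J. M. Martínez & M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Mathematics of Computation, 75, pp. 1429-1448, 2006.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan & B. Recht, *First-order methods almost always avoid strict saddle points*, Mathematical Programming, 176, pp. 311-337, 2019.

[13] Q. Niu & L.-Z. Lu, *An investigation of restarted GMRES method by using flexible starting vectors*, Numer. Math. Theor. Meth. Appl., 3, pp. 338-351, 2010.

[14] M. Raydan & B. F. Svaiter, *Relaxed steepest descent and Cauchy-Barzilai-Borwein method*, Computational Optimization and Applications, 21, pp. 155-167, 2002.

[15] Y. Saad & M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7, pp. 856-869, 1986.

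[16] V. Simoncini & D. B. Szyld, *New conditions for non-stagnation of minimal residual methods*, Numer. Math., 109, pp. 477-487, 2008.

[17] G. L. G. Sleijpen & H. A. van der Vorst, *Maintaining convergence properties of BiCGstab methods in finite precision arithmetic*, Numerical Algorithms, 10, pp. 203-223, 1995.

[18] I. Zavorin, D. P. O'Leary & H. Elman, *Complete stagnation of GMRES*, Linear Algebra Appl., 367, pp. 165-183, 2003.

[19] Q. Zou, *GMRES algorithms over 35 years*, arXiv:2110.04017, 2021.
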